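# Short Proofs of Sorour's Theorems on a Continuous Stochastic Approximation Procedure

Claude

*Autonomous unpublished manuscript*

Sorour's procedure locates the point θ at which a function $r(x)$, observed in white noise, becomes positive. We give short proofs of his three theorems on it. Suppose that $r(x)$ stays away from zero as $x\to+\infty$, the noise coefficient grows at most linearly, and the gain $a(t)$ and the shift $\delta(t)$ satisfy $\int a\delta=\infty$, $\int a^2<\infty$, $\delta\to0$. Then one inequality for the sample paths yields convergence both with probability one and in the mean square. If also $r'(\theta)>0$, the noise coefficient has a limit at θ, $a'=o(a^2)$ and $\delta=o(\sqrt a)$, then asymptotic normality follows from a linear ordinary differential equation. All these conditions are implied by those of the corresponding original theorems.

## 1. INTRODUCTION

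We study the procedure

$$\mathrm dX(t)=-a(t)\big[(r(X(t))-\delta(t))\,\mathrm dt+\sigma(t,X(t))\,\mathrm d\zeta(t)\big],\qquad X(t_0)=x, \tag{1.1}$$

driven by a Wiener process $\zeta$. The function $r$ is non-positive up to an unknown point θ and positive beyond it. Since $r$ may vanish on a whole half-line, a small shift $\delta(t)>0$ is used to push the process towards θ.

Sorour [11] introduced (1.1) as a continuous version of Friedman's procedure [6]. Under conditions recalled below, he proved convergence with probability one, convergence in the mean square and asymptotic normality ([11], Theorems 4.1, 4.2 and 5.1). The first proof rests on a Lyapunov-type theorem of Nevelson and Hasminskij [9]. The second divides the line into four regions and needs a further condition on $r$. The third passes through a rate estimate for the second moment, a truncated auxiliary equation, and an argument from [9] for removing the truncation. We know of no other published proof of these theorems. The convergence theorem of Lazrieva, Sharia and Toronjadze [8] does not apply as stated, since it requires the drift to vanish at θ.

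Our aim is to prove all three theorems without these tools. We look back from time $t$ to the last visit of the process to a neighbourhood of θ. The resulting inequality bounds the whole path by the noise, and it also forces the last visit to be late. This gives both kinds of convergence at once. For the normality we subtract a linear process driven by the same noise and solve the equation for the difference path by path.

The underlying ideas come from the discrete time theory. Combining a convergent noise series with a deterministic argument goes back to Blum [1]. The closest predecessor of Section 4 is the proof of Dvoretzky's theorem [3] by Derman and Sacks [2], and our Lemma 3.1 is a continuous time counterpart of their lemma on sequences. Comparison with a linear process is the method of Fabian [4]; see also Renlund [10]. Fort [5] bounds remainders by products of a factor controlled with probability one and a factor controlled in the mean, as we do in Section 5. What is contributed here is the short complete argument for (1.1), which uses no Lyapunov function, no truncation of the coefficients and no martingale central limit theorem. It also shows that several conditions of [11] are superfluous.

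## 2. ASSUMPTIONS AND NOTATION

The following assumptions, which are those of [11], are in force throughout.

(i) The function $r$ is continuous, $r(y)\le0$ for $y\le\theta$, and $r(y)>0$ for $y>\theta$. In particular $r(\theta)=0$.

(ii) The function $\sigma(t,y)$ is continuous. Both $r$ and $\sigma$ are Lipschitz in $y$ on bounded sets of $(t,y)$.

(iii) The functions $a(t)$ and $\delta(t)$ are positive and continuous on $[t_0,\infty)$.

(iv) The process $\zeta$ is a standard Wiener process with respect to a filtration on a complete probability space, and $x$ is a real number.

Equation (1.1) then has a unique continuous adapted solution up to its explosion time $\tau=\lim\tau_n$, where $\tau_n=\inf\{t:|X(t)|\ge n\}$. We shall see that $\tau=\infty$ under our conditions. For $t<\tau$ we write

$$v(t)=\sigma(t,X(t)),\qquad M(t)=\int_{t_0}^t a(u)\,v(u)\,\mathrm d\zeta(u).$$

In the proofs we move the origin so that $\theta=0$. This changes only the constant $K$ below.

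## 3. CONDITIONS AND A PRELIMINARY LEMMA

Conditions numbered 1 serve for the convergence. Those numbered 2 are added for the normality.

*Conditions on the function $r$*

**F1:** $m(\varepsilon)=\inf_{y\ge\theta+\varepsilon}r(y)>0$ for every $\varepsilon>0$. By (i), this just says that $\liminf_{y\to+\infty}r(y)>0$.

**F2:** $r$ has a derivative $B>0$ at θ.

*Conditions on the gain and the shift*

**G1:** $\int_{t_0}^\infty a\delta\,\mathrm dt=\infty$, $\ \int_{t_0}^\infty a^2\,\mathrm dt<\infty$, and $\delta(t)\to0$ as $t\to\infty$.

**G2:** $a$ is continuously differentiable, $a'(t)/a^2(t)\to0$ and $\delta(t)/\sqrt{a(t)}\to0$ as $t\to\infty$.

*Conditions on the noise*

**N1:** $\sigma^2(t,y)\le K^2(1+y^2)$ for all $t\ge t_0$ and all $y$.

**N2:** $\sigma(t,y)\to\sigma_0$ as $t\to\infty$, $y\to\theta$.

Besides the product rule, we use the following textbook facts on stochastic integrals (see [7]). Let $\varphi$ be progressively measurable, let $T\le\infty$, and let $J=\mathsf E\int_{t_0}^T\varphi^2\,\mathrm du$ be finite. Then $I(t)=\int_{t_0}^t\varphi\,\mathrm d\zeta$ has a finite limit $I(T)$ as $t\to T$ with probability one, and

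$$\mathsf EI^2(T)=J,\qquad \mathsf E\sup_{t\le T}I^2(t)\le4J. \tag{3.1}$$

These are Itô's isometry and Doob's inequality. If $\varphi$ is non-random, $I(T)$ has the normal law $N(0,J)$.

For $\varepsilon>0$ put

$$h_\varepsilon(t)=a(t)\max\{2\delta(t)-m(\varepsilon),\,0\}.$$

Under **F1** and **G1** this continuous function vanishes for all large $t$, so it is integrable.

**Lemma 3.1.** Let $\theta=0$, $\varepsilon>0$ and $t_0\le t<\tau$. Let $s=s(t)$ be the last time in $[t_0,t]$ at which $|X|\le\varepsilon$, and let $s=t_0$ if there is no such time. Then $|X(s)|\le\max\{\varepsilon,|x|\}$ and

$$|X(t)|+\int_s^t a\delta\,\mathrm du\ \le\ |X(s)|+\int_s^t h_\varepsilon\,\mathrm du+|M(t)-M(s)|. \tag{3.2}$$

Proof. The first assertion is clear, and so is (3.2) when $s=t$. Let $s<t$. On $(s,t]$ we have $|X|>\varepsilon$, so $X$ has a constant sign $e=\pm1$ there. If $e=1$, then $r(X)\ge m(\varepsilon)$; if $e=-1$, then $r(X)\le0$. In both cases

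$$e\,a\,(\delta-r(X))\le h_\varepsilon-a\delta\qquad\text{on }(s,t].$$

It remains to multiply by $e$ the identity

$$X(t)=X(s)+\int_s^t a\,(\delta-r(X))\,\mathrm du-(M(t)-M(s)).$$

With probability one this identity holds for all $s\le t<\tau$ simultaneously, so $s$ need not be a stopping time. ∎

## 4. CONVERGENCE OF THE PROCEDURE

**Theorem 4.1.** Under **F1**, **G1** and **N1**, the solution of (1.1) does not explode, $\mathsf E\sup_{t\ge t_0}X^2(t)<\infty$, and $X(t)\to\theta$ with probability one and in the mean square.

Proof. We first bound the path. Inequality (3.2) with $\varepsilon=1$ gives

$$|X(t)|\le c+2\sup_{u\le t}|M(u)|,\qquad c=1+|x|+\int_{t_0}^\infty h_1\,\mathrm du.$$

For $n>|x|$ the function $g_n(t)=1+\mathsf E\sup_{u\le t\wedge\tau_n}X^2(u)$ is bounded. By (3.1) and **N1**,

$$g_n(t)\le1+2c^2+32K^2\int_{t_0}^t a^2(u)\,g_n(u)\,\mathrm du.$$

Since $\int a^2<\infty$, Gronwall's inequality gives $g_n(t)\le C$, with $C$ independent of $n$ and $t$. Hence $n^2\,\mathsf P(\tau_n\le t)\le C$, so that $\tau=\infty$ with probability one. By monotone convergence,

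$$\mathsf E\sup_{t\ge t_0}\big(1+X^2(t)\big)\le C. \tag{4.1}$$

It follows that $\mathsf E\int_{t_0}^\infty a^2v^2\,\mathrm du<\infty$. Thus $M(t)$ has a finite limit with probability one.

Fix a path on which $M$ converges, and fix $\varepsilon>0$. The right-hand side of (3.2) is bounded in $t$, and therefore so is $\int_{s(t)}^t a\delta\,\mathrm du$. As $\int_{t_0}^\infty a\delta\,\mathrm du=\infty$, this forces $s(t)\to\infty$. For large $t$ we then have $|X(s)|\le\varepsilon$ and $h_\varepsilon=0$ on $[s,t]$, while $M(t)-M(s(t))\to0$. Now (3.2) gives $\limsup|X(t)|\le\varepsilon$.

Since $\varepsilon$ is arbitrary, $X(t)\to0$ with probability one. By (4.1) and dominated convergence, $\mathsf EX^2(t)\to0$. ∎

**Remark 4.1.** Theorem 4.1 of [11] assumes **N1** and the two conditions

- R1: $r(y)\ge K_1(y-\theta)$ for $y>\theta$, with $K_1>0$;
- A1: **G1** holds, $a(t)\to0$, and $\int a\delta^2<\infty$.

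R1 gives $m(\varepsilon)\ge K_1\varepsilon$, so our theorem applies. Theorem 4.2 of [11], on mean square convergence, adds a condition R2 that bounds $r$ from above to the left of θ. That condition is not needed.

Remark 4.2 of [11] replaces R1 and $\int a\delta^2<\infty$ by the existence of a positive function $\rho(t)\to0$ with $\inf_{y>\theta+\rho(t)}r(y)>2\delta(t)$ and $\int a\delta\rho<\infty$. The first two requirements on $\rho$ already imply **F1**, so this version is covered as well.

**Example 4.1.** Let $r(y)=0$ for $y\le0$ and $r(y)=\min\{y,1\}$ for $y>0$. Take $\sigma=1$, $t_0=2$, $a(t)=t^{-2/3}$ and $\delta(t)=1/\log t$. By Theorem 4.1, $X(t)\to0$ with probability one and in the mean square. Neither conclusion is contained in [11], because $\int a\delta^2=\infty$ and every admissible $\rho$ exceeds $2\delta$. Moreover, R2 excludes every $r$ that vanishes to the left of θ.

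## 5. ASYMPTOTIC NORMALITY

**Theorem 5.1.** Under **F1**, **F2**, **G1**, **G2**, **N1** and **N2**, the distribution of $(X(t)-\theta)/\sqrt{a(t)}$ tends to $N\big(0,\sigma_0^2/(2B)\big)$ as $t\to\infty$.

Proof. By **F2** we can write $r(y)=q(y)\,y$, where $q$ is continuous and $q(0)=B$. The process $Y=X/\sqrt a$ satisfies

$$\mathrm dY=-a\,(\beta Y-\eta)\,\mathrm dt-\sqrt a\,v\,\mathrm d\zeta,\qquad \beta=q(X)+\frac{a'}{2a^2},\quad\eta=\frac{\delta}{\sqrt a}. \tag{5.1}$$

By Theorem 4.1, **G2** and **N2**, we have $\beta\to B$, $\eta\to0$ and $v\to\sigma_0$ with probability one. Put $A(t)=\int_{t_0}^t a\,\mathrm du$, which tends to infinity by **G1**. Define

$$U(t)=-\int_{t_0}^t e^{-B(A(t)-A(u))}\sqrt{a(u)}\;v(u)\,\mathrm d\zeta(u),$$

so that

$$\mathrm dU=-aBU\,\mathrm dt-\sqrt a\,v\,\mathrm d\zeta. \tag{5.2}$$

We show that $U(t)$ has the required limit law and that $Y(t)-U(t)\to0$ in probability. The theorem then follows by Slutsky's lemma.

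*The limit law of $U$.* Let $U_0$ be defined like $U$, with $\sigma_0$ in place of $v$. Put $k(t,u)=a(u)e^{-2B(A(t)-A(u))}$. As $t\to\infty$, the integral of $k(t,\cdot)$ over any fixed bounded interval tends to zero, whereas

$$\int_{t_0}^t k(t,u)\,\mathrm du=\frac{1-e^{-2BA(t)}}{2B}\to\frac1{2B}.$$

Hence $U_0(t)$ is normal with mean zero and with variance tending to $\sigma_0^2/(2B)$. By **N1**, (4.1) and dominated convergence, the function $\psi(u)=\mathsf E(v(u)-\sigma_0)^2$ is bounded and tends to zero. Therefore

$$\mathsf E\big(U(t)-U_0(t)\big)^2=\int_{t_0}^t k(t,u)\,\psi(u)\,\mathrm du\to0.$$

Thus $U(t)$ has the required limit law, and $\sup_t\mathsf E|U(t)|<\infty$.

*The difference $D=Y-U$.* The noise cancels when (5.2) is subtracted from (5.1). The paths of $D$ are therefore continuously differentiable, and

$$D'=-a\beta D+a\,\big[(B-\beta)U+\eta\big]. \tag{5.3}$$

Put

$$W(t)=1+\int_{t_0}^t a(u)\,e^{-B(A(t)-A(u))/2}\,\big(1+|U(u)|\big)\,\mathrm du.$$

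Then $\sup_t\mathsf EW(t)\le1+(2/B)\big(1+\sup_u\mathsf E|U(u)|\big)<\infty$.

Fix a path on which $\beta\to B$, and let $0<\kappa<B/2$. Choose $T$, depending on the path, such that $|\beta-B|\le\kappa$ and $\eta\le\kappa$ on $[T,\infty)$. There $\beta\ge B/2$, so the variation of constants formula for (5.3) gives

$$|D(t)|\le|D(T)|\,e^{-B(A(t)-A(T))/2}+\kappa\,W(t),\qquad t\ge T.$$

Since $W\ge1$ and $\kappa$ is arbitrary, $D(t)/W(t)\to0$ with probability one. As $W(t)$ is bounded in probability, $D=(D/W)\,W$ tends to zero in probability. ∎

**Corollary 5.1.** Assume **F1**, **F2**, **N1** and **N2**. For $t\ge t_0>0$ let $a(t)=a_0t^{-\alpha}$ and $\delta(t)=\delta_0t^{-\gamma}$, where

$$a_0>0,\qquad\delta_0>0,\qquad\tfrac12<\alpha<\tfrac23,\qquad\tfrac\alpha2<\gamma<1-\alpha.$$

Then the distribution of $t^{\alpha/2}(X(t)-\theta)$ tends to $N\big(0,\,a_0\sigma_0^2/(2B)\big)$.

Proof. Condition **G1** holds because $\alpha+\gamma<1$, $2\alpha>1$ and $\gamma>0$. Condition **G2** holds because $a'/a^2=-\alpha t^{\alpha-1}/a_0$ and $\delta/\sqrt a=\delta_0a_0^{-1/2}t^{\alpha/2-\gamma}$. Finally, $t^{\alpha/2}=\sqrt{a_0}/\sqrt{a(t)}$. ∎

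**Remark 5.1.** Corollary 5.1 is Theorem 5.1 of [11], with R1 weakened to **F1**. Our **F2**, **N1** and **N2** are the conditions R4, C1 and C2 of that paper, and the choice of $a$ and $\delta$ is its A2 and A3. As in [11], the normality requires a positive two-sided derivative at θ. Unlike Theorem 4.1, it does not cover functions that vanish to the left of θ.

## REFERENCES

[1] J. R. Blum: Approximation methods which converge with probability one. The Annals of Mathematical Statistics *25* (1954), 382–386.

[2] C. Derman, J. Sacks: On Dvoretzky's stochastic approximation theorem. The Annals of Mathematical Statistics *30* (1959), 601–606.

[3] A. Dvoretzky: On stochastic approximation. Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability, Vol. I. University of California Press, 1956, 39–55.

[4] V. Fabian: On asymptotic normality in stochastic approximation. The Annals of Mathematical Statistics *39* (1968), 1327–1332.

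[5] G. Fort: Central limit theorems for stochastic approximation with controlled Markov chain dynamics. ESAIM: Probability and Statistics *19* (2015), 60–80.

[6] S. Friedman: On stochastic approximations. The Annals of Mathematical Statistics *34* (1963), 343–346.

[7] I. Karatzas, S. E. Shreve: Brownian Motion and Stochastic Calculus. Second edition. Springer, New York 1991.

[8] N. Lazrieva, T. Sharia, T. Toronjadze: Semimartingale stochastic approximation procedure and recursive estimation. arXiv:0705.1794 (2007).

[9] M. B. Nevelson, R. Z. Hasminskij: Stochastic Approximation and Recursive Estimation (in Russian). Nauka, Moscow 1972.

[10] H. Renlund: Limit theorems for stochastic approximation algorithms. arXiv:1102.4741 (2011).

[11] E. S. Sorour: Continuous stochastic approximation procedure for evaluating the point at which the regression function stops to be non-positive. Kybernetika *13* (1977), 6, 450–464.
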